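# A Uniformly Valid AIC of Least Variance for the Non-concave Penalized Likelihood Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The AIC of Umezu, Shimizu, Masuda and Ninomiya for non-concave penalized generalized linear models rests on the limit of a bias term at a fixed true parameter. We show that this limit is not uniform for the Bridge with exponent $q\in(0,1)$: the worst-case bias of the criterion diverges at the exact rate $n^{\gamma}$, where $\gamma=(1-q)/(4-2q)$. We then construct a criterion whose bias is smaller than any prescribed power of $1/n$, uniformly over compact parameter sets, for an arbitrary penalty and for continuous or discrete responses. For the Bridge, it agrees asymptotically with the earlier criterion at every fixed parameter. Finally, we determine the cost of uniformity. Among all bias corrections for the Bridge whose error in mean is uniformly at most $n^{-\kappa}$, the least worst-case variance has order $n^{2\gamma}(\log n)^{1/2}$. We find the sharp local constant for general correlated designs, and our construction attains it up to a factor arbitrarily close to one.

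## 1. Introduction

The Bridge (Frank and Friedman 1993), the SCAD (Fan and Li 2001) and the MCP (Zhang 2010) select variables as the Lasso does (Tibshirani 1996), but shrink large coefficients less. Each involves a tuning parameter $\lambda$. The principle of Akaike (1973) is to choose $\lambda$ by minimizing an asymptotically unbiased estimator of the Kullback–Leibler risk. This requires an estimator of the bias term $b_n$, the expected amount by which the fitted log-likelihood exceeds the log-likelihood of new data.

For the Lasso, this problem was treated by Zou et al. (2007) in Gaussian regression and by Ninomiya and Kawano (2016) in generalized linear models. Umezu et al. (2015) considered penalties $n^{1/2}\sum_jp_\lambda(\beta_j)$ with $p_\lambda(x)\sim\lambda|x|^q$ at the origin. Their main result (Theorem 2, together with their moment convergence) says that, at a fixed $\beta^*$, the bias term tends to the size of $\mathcal J^{(2)}=\{j:\beta_j^*\ne0\}$ when $0<q<1$. When $q=1$, a Gaussian expectation is added. Umezu and Ninomiya (2016) extended this to other scalings of $\lambda$, again at a fixed parameter. Such limits can be misleading for sparse estimators (Leeb and Pötscher 2008; Pötscher and Leeb 2009).

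The difficulty with the Bridge is that it is a discontinuous function of the data. In Gaussian regression, jumps are known to add a singular term to the degrees of freedom (Hansen and Sokol 2014; Tibshirani 2015; Mikkelsen and Hansen 2018). This term can be estimated by Gaussian perturbation or smoothing (Ye 1998; Deledalle et al. 2013; Tian 2020; Oliveira et al. 2021), with a variance that grows like a power of the inverse bias. Exact identities are available for special families such as the Poisson (Hudson 1978). In general, removing bias has a price in variance (Doss and Sethuraman 1989; Derumigny and Schmidt-Hieber 2023). To our knowledge, neither a uniformly valid criterion for general penalized generalized linear models nor the least price of such a criterion has been found.

This paper provides both. Our criterion has uniform bias $O(n^{-\kappa})$ for any prescribed $\kappa$ and any penalty (Theorem 2). For Bridge-type penalties, we evaluate $b_n$ along moving parameters, and recover the limit $|\mathcal J^{(2)}|$ at fixed ones (Theorem 3). We then prove a matching lower bound on the variance (Theorem 4). For example, on a convex parameter set in which one coefficient can vanish, Corollary 1 gives an explicit $\omega>0$ such that

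$$
\begin{aligned}
&\text{worst-case bias of the active-set correction}&&\sim\ (2\pi)^{-1/2}\,\omega\,n^{\gamma},\\
&\text{least worst-case variance under bias at most }n^{-\kappa}&&\sim\ \pi^{-3/2}\,\omega^2\,n^{2\gamma}\{(\kappa+\gamma)\log n\}^{1/2}.
\end{aligned}
$$

We use flat-top kernels (Politis and Romano 1999). The idea of a logarithmic frequency cutoff comes from the estimation of analytic densities and from Gaussian deconvolution (Golubev and Levit 1996; Taupin 2001).

Section 2 describes the model and the assumptions, and Section 3 studies the estimator under moving parameters. Section 4 constructs the criterion. Section 5 evaluates its moments and establishes its optimality, and Section 6 discusses the scope of the results. All proofs are in the appendix.

## 2. Setting and assumptions for asymptotics

Let $y_1,\dots,y_n$ be independent random vectors, where $y_i$ has density $\exp\{y^{\rm T}X_i\beta-a(X_i\beta)\}$ with respect to a $\sigma$-finite measure. The matrices $X_i\in\mathcal X$ are known, $\beta\in\mathcal B\subset\mathbb R^p$, and $p$ is fixed. The cumulant function $a$ is infinite outside the natural parameter space $\Theta$, and $a''$ is positive definite on $\Theta^{\rm int}$. Put

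$$
T=\sum_{i=1}^nX_i^{\rm T}y_i,\qquad A(\beta)=\sum_{i=1}^na(X_i\beta),\qquad I(\beta)=A''(\beta)=nJ_n(\beta).
$$

The log-likelihood is $\ell(\beta)=T^{\rm T}\beta-A(\beta)$, and ${\rm P}_\beta(T\in dt)=e^{t^{\rm T}\beta-A(\beta)}\nu(dt)$ for some measure $\nu$. For each $t\in\mathbb R^p$, let

$$
\hat\beta(t)\in\mathop{\rm argmin}_{\beta\in\overline{\mathcal B}}\{A(\beta)-t^{\rm T}\beta+\Pi_n(\beta)\}\tag{1}
$$

be a Borel choice of minimizer. The estimator is $\hat\beta=\hat\beta(T)$. The following conditions are assumed throughout.

- **(C1)** $\mathcal B$ is bounded, open and convex, $\mathcal X$ is compact, and $X\beta\in\Theta^{\rm int}$ for $X\in\mathcal X$ and $\beta\in\mathcal B$.
- **(C2)** For each $\beta\in\mathcal B$, $J_n(\beta)$ has a positive-definite limit $J(\beta)$.
- **(C3)** $\Pi_n:\overline{\mathcal B}\to[0,\infty]$ is lower semicontinuous and finite at some point of $\mathcal B$.

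Condition (C3) only ensures that a minimizer exists. It covers all the penalties of Umezu et al. (2015), as well as $\ell_0$ and group penalties, with any dependence on $n$. For the sharp results, we use a further condition, which the Bridge satisfies.

- **(C4)** $\Pi_n(\beta)=n^{1/2}\sum_jp_\lambda(\beta_j)$, where $p_\lambda$ is even, non-negative and continuous, $p_\lambda(0)=0$, and $p_\lambda$ is $C^2$ on $(0,\infty)$. Moreover, $p_\lambda''(x)/x^{q-2}\to\lambda q(q-1)$ as $x\downarrow0$, for some $\lambda>0$ and $q\in(0,1)$.

Fix compact sets $\mathcal C$ and $\mathcal C_0$ with $\mathcal C\subset\mathcal C_0^{\rm int}$ and $\mathcal C_0\subset\mathcal B$. The true parameter ranges over $\mathcal C$. We take $n$ sufficiently large and put $L=(\log n)^3$. The notation $\tilde O(\cdot)$ means $O(\cdot)$ up to a power of $\log n$. A quantity is *negligible* if it is $O(n^{-l})$ for every $l$. Positive constants $c$ and $C$ may change from line to line, and all bounds are uniform over the stated ranges.

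For a base point $\beta$, define

$$
\beta[u]=\beta+I(\beta)^{-1/2}u,\qquad z_\beta(t)=I(\beta)^{-1/2}\{t-A'(\beta)\},\qquad Z=z_\beta(T),
$$

$$
\Lambda_\beta(u)=A(\beta[u])-A(\beta)-A'(\beta)^{\rm T}(\beta[u]-\beta).
$$

Thus $\Lambda_\beta$ is the cumulant function of $Z$ under ${\rm P}_\beta$. When the base point is clear, we write $\Lambda$, ${\rm P}^v$ and ${\rm E}^v$ for $\Lambda_\beta$, ${\rm P}_{\beta[v]}$ and ${\rm E}_{\beta[v]}$. Let $\varphi$ be the standard normal density on $\mathbb R^p$, and put $M(dz)={\rm P}_\beta(Z\in dz)/\varphi(z)$. Then

$$
\varphi(z-v)M(dz)=e^{\Lambda(v)-|v|^2/2}\,{\rm P}^v(Z\in dz).\tag{2}
$$

For a function $g$, let $\|g\|$ be the sum of its supremum norm and its Lipschitz constant.

**Lemma 1.** *On compact subsets of $\mathcal B$, $J_n\to J$ uniformly, and the eigenvalues of $J_n$ are bounded away from $0$ and $\infty$. Moreover, the following hold for $\beta\in\mathcal C_0$.*

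- *(R1) $\Lambda$ is holomorphic on $\{u\in\mathbb C^p:|u|<cn^{1/2}\}$, where its derivatives of order $l\ge3$ are $O(n^{1-l/2})$. In particular, $\Lambda(u)=u^{\rm T}u/2+O(n^{-1/2}|u|^3)$.*
- *(R2) For $|v|=O(L)$, we have ${\rm E}^v[e^{|Z-v|}]\le C$, and $\int_{|z-v|\le1}g\,dM\le C\,{\rm E}^v[g(Z)]$ for every measurable $g\ge0$.*
- *(R3) If $g$ vanishes outside a ball of radius $O(L)$ about the origin, then $\int g\,dM=\int g\,dz+\tilde O(n^{-1/2}\|g\|)$.*

## 3. Asymptotic behavior

### 3.1 Preparations

The objective function in (1) need not be convex, but the maximized penalized log-likelihood is always convex in the score. Define

$$
\Phi_\beta(z)=\max_{u:\,\beta[u]\in\overline{\mathcal B}}\{z^{\rm T}u-\Lambda_\beta(u)-\Pi_n(\beta[u])\}.
$$

At $z=z_\beta(t)$, the maximum is attained by $\hat u(z)=I(\beta)^{1/2}\{\hat\beta(t)-\beta\}$. Hence $\hat u(z)$ is a subgradient of $\Phi_\beta$, and $|\hat u|\le Cn^{1/2}$. The distributional Laplacian

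$$
\mu_\beta=\Delta\Phi_\beta={\rm div}\,\hat u
$$

is a non-negative measure, which accounts for the jumps of the estimator as well as its derivatives.

Let $\mathcal T_n=A'(\mathcal C_0)$. For $t\in\mathcal T_n$, let $\bar\beta(t)\in\mathcal C_0$ be the unpenalized estimator, that is, the solution of $A'(\bar\beta)=t$. We measure the effect of the penalty by

$$
D_n=1+n^{1/2}\sup|\hat\beta(t)-\bar\beta(t)|,
$$

where the supremum is over $t\in\mathcal T_n$ and all minimizers in (1). We always have $D_n=O(n^{1/2})$.

**Lemma 2.** *(i) If $\beta\in\mathcal C$ and $z=z_\beta(t)=O(L)$, then $t\in\mathcal T_n$,*

$$
I(\beta)^{1/2}\{\bar\beta(t)-\beta\}=z+\tilde O(n^{-1/2})\qquad\text{and}\qquad|\hat u(z)-z|\le CD_n.
$$

*(ii) Let $\Pi_n(\beta)=n^{1/2}\sum_jp_\lambda(\beta_j)$, where $p_\lambda$ is locally Hölder continuous with exponent $q\in(0,1]$. Then $D_n=O(n^\gamma)$, where $\gamma=(1-q)/(4-2q)<1/4$. This applies in particular under (C4).*

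Next, fix $\rho>0$, $\eta>0$ and an integer $m\ge2\rho+1$, and put

$$
R=(2\rho\log n)^{1/2}.
$$

Let $\chi:\mathbb R^p\to[0,1]$ be radial, equal to $1$ for $|\xi|\le1$ and to $0$ for $|\xi|\ge1+\eta$. We require $|\partial^\alpha\chi|\le C^{|\alpha|+1}(\alpha!)^2$, as holds for the usual cutoff built from $e^{-1/x}$. Define

$$
k(z)=(2\pi)^{-p}\int\chi(\xi)e^{i\xi^{\rm T}z}d\xi,\qquad k_R(z)=R^pk(Rz).
$$

Then $\int k=1$. Integrating by parts about $c|z|^{1/2}$ times gives

$$
|\partial^\alpha k(z)|\le C_\alpha e^{-c|z|^{1/2}}.\tag{3}
$$

Consequently, each derivative of $k_R$ is $\tilde O(1)$ and is negligible on $|z|\ge cL$, even after integration against a polynomial.

Put $r_\beta(x)={\rm E}_\beta[k_R(Z-x)]$. For a polynomial $H$ on $\mathbb R^p$, let

$$
Y_\beta^H(z)=H(\partial_x)\left\{\frac{k_R(z-x)}{r_\beta(x)}\right\}\bigg|_{x=0}.
$$

The next lemma is the source of the small bias. Its accuracy is not limited by that of the normal approximation, and it holds for lattice distributions.

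**Lemma 3.** *Let $\beta\in\mathcal C_0$. For $|\alpha|\le m$, we have $\partial^\alpha r_\beta(0)=\partial^\alpha\varphi(0)+\tilde O(n^{-1/2}+n^{-\rho})$. If $H$ has degree at most $m$ and coefficients bounded by $1$, then, for $|u|=O(L)$,*

$$
{\rm E}^u[Y_\beta^H(Z)]=H(u)e^{-\Lambda_\beta(u)}+\tilde O(n^{-\rho}).
$$

### 3.2 Limiting distribution

Assume (C4). The likelihood and the penalty balance for coefficients of order $\delta_n=n^{-1/(4-2q)}$, because

$$
n\delta_n^2=n^{1/2}\delta_n^q=n^{2\gamma}.
$$

When some true coefficients have this order, several local minimizers can compete. The estimator then jumps between them by order $n^\gamma$ standard errors.

**Theorem 1.** *Under (C4), every sequence $\beta_n\in\mathcal C$ has a convergent subsequence along which*

$$
n^{-\gamma}\{\Phi_{\beta_n}(z)-\Phi_{\beta_n}(0)\}=\Psi_n(z)+\tilde O(n^{-\gamma})\quad(|z|\le3L),\qquad
\Psi_n(z)=\max_{1\le l\le l_0}(v_{n,l}^{\rm T}z+c_{n,l}).\tag{4}
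$$

*Here $l_0$ is fixed, $\max_lc_{n,l}=0$, $c_{n,l}\to c_l\in[-\infty,0]$ and $v_{n,l}\to v_l$. The points $v_l$ are distinct, and no three of them are collinear.*

We call a sequence with these properties *regular*; it may be indexed by a subsequence of the integers. Put $\Psi(z)=\max_l(v_l^{\rm T}z+c_l)$. By (R1) and the convergence of subgradients (Rockafellar 1970, Theorem 24.5), the vector $n^{-\gamma}I(\beta_n)^{1/2}(\hat\beta-\beta_n)$ converges in distribution to $\nabla\Psi(Z_0)$, where $Z_0$ is standard normal.

Let $F_{ll'}$ be the set on which both $l$ and $l'$ attain the maximum in $\Psi$. Let $\mathcal H$ be $(p-1)$-dimensional surface measure, which is counting measure when $p=1$. Our limits will be expressed through

$$
W_j=\sum_{l<l'}|v_l-v_{l'}|^j\int_{F_{ll'}}\varphi\,d\mathcal H\qquad(j=1,2).\tag{5}
$$

## 4. Information criterion

Let $\tilde\ell$ be the log-likelihood of an independent copy of the data. Up to a term that does not depend on the penalty, twice the Kullback–Leibler risk is

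$$
-2{\rm E}_\beta[\tilde\ell(\hat\beta)]=-2{\rm E}_\beta[\ell(\hat\beta)]+2b_n(\beta),\qquad
b_n(\beta)={\rm E}_\beta\big[\{T-A'(\beta)\}^{\rm T}(\hat\beta-\beta)\big].\tag{6}
$$

This is the covariance form of the bias term (Efron 2004). Since $b_n(\beta)={\rm E}_\beta[Z^{\rm T}\hat u(Z)]$, Lemma 2 and (R2) give $b_n(\beta)=O(D_n)$ on $\mathcal C$.

To estimate $b_n$, we write it as an integral of functions of the kind treated in Lemma 3. For $t\in\mathcal T_n$ and $\bar\beta=\bar\beta(t)$, put

$$
d_t=I(\bar\beta)^{1/2}\{\hat\beta(t)-\bar\beta\},\qquad u_t=I(\bar\beta)^{1/2}(\beta-\bar\beta),\qquad N(dt)=e^{t^{\rm T}\bar\beta-A(\bar\beta)}\nu(dt).
$$

Here $N$ is the maximized-likelihood measure of Shtarkov (1987). Only $u_t$ involves the unknown $\beta$. Direct substitution gives

$$
{\rm P}_\beta(T\in dt)=e^{-\Lambda_{\bar\beta}(u_t)}N(dt),\qquad
\{t-A'(\beta)\}^{\rm T}\{\hat\beta(t)-\beta\}=\Lambda_{\bar\beta}'(u_t)^{\rm T}(u_t-d_t).\tag{7}
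$$

Let $\Lambda_{\bar\beta,m}$ be the Taylor polynomial of degree $m$ of $\Lambda_{\bar\beta}$ at $0$, and put $H_t(u)=\Lambda_{\bar\beta,m}'(u)^{\rm T}(u-d_t)$. In view of (7) and Lemma 3, we propose

$$
{\rm AIC}^{\rm unif}=-2\ell(\hat\beta)+2\hat b_n,\qquad
\hat b_n=\int_{\mathcal T_n}Y_{\bar\beta(t)}^{H_t}\big(z_{\bar\beta(t)}(T)\big)\,N(dt).\tag{8}
$$

There is also a simpler correction, which only requires refitting at perturbed values of $T$. With $\bar I=I(\bar\beta(T))$, it is

$$
\hat b_n^\circ=-\int\nabla k_R(z)^{\rm T}\,\bar I^{1/2}\hat\beta(T+\bar I^{1/2}z)\,dz.\tag{9}
$$

We set $\hat b_n^\circ=0$ when $T\notin\mathcal T_n$. Both corrections are close to a smoothed version of $\mu_\beta$. Put $\rho_0=\min\{\rho,1/4\}$.

**Lemma 4.** *The statistics $\hat b_n$ and $\hat b_n^\circ$ are bounded by a power of $n$. For $\beta\in\mathcal C$, on the event $|Z|\le L$, each of them equals*

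$$
(k_R*\mu_\beta)(Z)+\tilde O(D_nn^{-\rho_0}).
$$

From Lemmas 3 and 4, we obtain the uniform validity of the criterion.

**Theorem 2.** *Under (C1)–(C3), the following hold.*

*(i) The biases satisfy*

$$
\sup_{\beta\in\mathcal C}|{\rm E}_\beta[\hat b_n]-b_n(\beta)|=\tilde O(D_nn^{-\rho}),\qquad
\sup_{\beta\in\mathcal C}|{\rm E}_\beta[\hat b_n^\circ]-b_n(\beta)|=\tilde O(D_nn^{-\rho_0}).
$$

*(ii) The second moments of both corrections are $O(D_n^2(\log n)^{1/2})$, uniformly on $\mathcal C$.*

*(iii) Suppose that $\Pi_n(\beta)=n^{1/2}\sum_jp_\lambda(\beta_j)$ and that $p_\lambda(x)+Cx^2$ is finite and convex on $\mathbb R$, as for the Lasso, the SCAD and the MCP. Then $D_n=O(1)$, and both second moments are $O(1)$ uniformly on $\mathcal C$.*

Thus any $\rho>\kappa+1/2$ makes the bias of (8) uniformly $O(n^{-\kappa})$, whatever the penalty. Under (C4), it suffices to take $\rho>\kappa+\gamma$. Since $\gamma<1/4$, the simpler correction (9) with $\rho=1/4$ already has uniformly vanishing bias for every Bridge penalty.

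## 5. Moment convergence and optimality

In this section we assume (C4). Along a regular sequence, put $\tilde\mu_n=\Delta\Psi_n$. Since $k_R*\mu_\beta=(\Delta k_R)*\Phi_\beta$, it follows from (3), (4) and Lemma 4 that

$$
n^{-\gamma}\hat b_n=(k_R*\tilde\mu_n)(Z)+O(n^{-c})\qquad\text{on }|Z|\le L,\tag{10}
$$

and likewise for $\hat b_n^\circ$. The measure $\tilde\mu_n$ is carried by finitely many hyperplanes, so its smoothed moments reduce to one-dimensional integrals. For radial functions $\chi_1$ and $\chi_2$, write

$$
\langle\chi_1,\chi_2\rangle=\frac1{2\pi}\int_{\mathbb R}\chi_1(xe_1)\chi_2(xe_1)\,dx,
$$

where $e_j$ is the $j$-th unit vector. Note that $1/\pi\le\langle\chi,\chi\rangle\le(1+\eta)/\pi$.

**Lemma 5.** *Along a regular sequence, $\int(k_R*\tilde\mu_n)\varphi\,dz\to W_1$. Let $k^{(1)}$ and $k^{(2)}$ be the inverse Fourier transforms of real, smooth, radial, compactly supported functions $\chi_1$ and $\chi_2$. Let $g_1,g_2,g_3$ be bounded and continuous, with $g_3$ rapidly decreasing. Then*

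$$
\frac1R\int\{k_R^{(1)}*(g_1\tilde\mu_n)\}\{k_R^{(2)}*(g_2\tilde\mu_n)\}g_3\,dz\ \to\
\langle\chi_1,\chi_2\rangle\sum_{l<l'}|v_l-v_{l'}|^2\int_{F_{ll'}}g_1g_2g_3\,d\mathcal H.
$$

This yields the moving-parameter counterpart of the main theorem of Umezu et al. (2015).

**Theorem 3.** *Under (C1)–(C4), along every regular sequence,*

$$
\frac{b_n(\beta_n)}{n^\gamma}\to W_1\qquad\text{and}\qquad
\frac{{\rm V}_{\beta_n}[\hat b_n]}{n^{2\gamma}(2\rho\log n)^{1/2}}\to\langle\chi,\chi\rangle W_2.
$$

*If $\beta^*\in\mathcal C$ is fixed and $\rho>\gamma$, then $\hat b_n\to|\mathcal J^{(2)}|$ in mean square, and hence $b_n(\beta^*)\to|\mathcal J^{(2)}|$. The same statements hold for $\hat b_n^\circ$.*

The variance in Theorem 3 diverges when $W_2>0$. We now show that no other correction avoids this. By (2), the mean of a statistic is essentially a Gaussian convolution, which damps frequency $\xi$ by the factor $e^{-|\xi|^2/2}$. A constraint on the mean of relative accuracy $n^{-\rho}$ therefore determines the statistic at frequencies below $R$. The proof of the next theorem makes this precise.

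**Theorem 4.** *Assume (C1)–(C4), and let $\rho>0$. Let $\tilde b_n$ be any statistics such that*

$$
\sup_{\beta\in\mathcal C}|{\rm E}_\beta[\tilde b_n]-b_n(\beta)|=\tilde O(n^{\gamma-\rho})\qquad\text{and}\qquad
\sup_{\beta\in\mathcal C}{\rm V}_\beta[\tilde b_n]=\tilde O(n^{2\gamma}).\tag{11}
$$

*Then, along every regular sequence converging to an interior point of $\mathcal C$,*

$$
\liminf_{n\to\infty}\frac{{\rm V}_{\beta_n}[\tilde b_n]}{n^{2\gamma}(2\rho\log n)^{1/2}}\ge\frac{W_2}{\pi}.
$$

By Theorem 2, $\hat b_n$ itself satisfies (11). By Theorem 3, it attains the lower bound up to the factor $1+\eta$, along all these sequences simultaneously. The same is true of $\hat b_n^\circ$ when $\rho\le1/4$.

The variance assumption in (11) disappears in a minimax formulation. For $\kappa\ge0$, let

$$
\mathcal V_n(\kappa)=\inf\Big\{\sup_{\beta\in\mathcal C}{\rm V}_\beta[\tilde b]\ :\ \sup_{\beta\in\mathcal C}|{\rm E}_\beta[\tilde b]-b_n(\beta)|\le n^{-\kappa}\Big\},
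$$

where the infimum is over all statistics. Also let

$$
\mathcal R_n=\sup_{\beta\in\mathcal C}\big|{\rm E}_\beta[\#\{j:\hat\beta_j\ne0\}]-b_n(\beta)\big|
$$

be the worst-case bias of the correction proposed by Umezu et al. (2015).

**Corollary 1.** *Assume (C1)–(C4), and suppose that $\mathcal C^{\rm int}$ meets a hyperplane $\{\beta_j=0\}$. Then*

$$
\mathcal R_n\asymp n^\gamma\qquad\text{and}\qquad\mathcal V_n(\kappa)\asymp n^{2\gamma}(\log n)^{1/2}.
$$

*If, in addition, $\mathcal C$ is convex and meets no other coordinate hyperplane, then*

$$
\mathcal R_n\sim\frac{\omega}{(2\pi)^{1/2}}\,n^\gamma\qquad\text{and}\qquad
\mathcal V_n(\kappa)\sim\frac{\omega^2}{\pi^{3/2}}\,n^{2\gamma}\{(\kappa+\gamma)\log n\}^{1/2},
$$

*where $\omega$ is the maximum over $\mathcal C\cap\{\beta_j=0\}$ of*

$$
\omega(\beta)=\Big[2\lambda(1-q)\big\{(J(\beta)^{-1})_{jj}\big\}^{q/2}\Big]^{1/(2-q)}.
$$

For instance, $\gamma=1/6$ when $q=1/2$. For $q=0.2$, the value used in the simulations of Umezu et al. (2015), we have $\gamma=2/9$.

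## 6. Discussion

Counting the active coefficients gives the correct bias term for the Bridge at each fixed parameter, but misses a diverging term when a coefficient lies near the selection threshold. The criterion (8) corrects this uniformly. At a fixed parameter it costs nothing asymptotically, and near the threshold its variance is essentially the least possible.

The flat top of the kernel matters. Consider a one-dimensional Gaussian model with a single jump of height $n^\gamma$ at the mean. Gaussian smoothing of small width $h$ estimates the jump term by $n^\gamma h^{-1}\varphi(Z/h)$, which has bias of order $n^\gamma h^2$ and variance of order $n^{2\gamma}/h$. Bounded bias then requires a variance of order at least $n^{5\gamma/2}$, compared with the optimal $n^{2\gamma}(\log n)^{1/2}$.

Our results assume fixed dimension, a correctly specified model and a global minimizer. Theorem 2 needs no convergence rate for the design, whereas the sharp results use (C4), which asks more smoothness of the penalty than Umezu et al. (2015) do. The optimality concerns the estimation of the bias term. We have not studied the risk of the selected tuning parameter or the numerical performance of (8) and (9).

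## Appendix A. Proofs

### A.1 Proof of Lemma 1

When $\beta$ ranges over a compact subset of $\mathcal B$ and $X$ over $\mathcal X$, the points $X\beta$ form a compact subset of $\Theta^{\rm int}$. There the eigenvalues of $a''$ lie between two positive constants. The matrices $J_n(\beta)$ are therefore all comparable with $n^{-1}\sum_iX_i^{\rm T}X_i$, and (C2) gives the eigenvalue bounds.

The Laplace transform $e^a$ is holomorphic and zero-free in a complex neighborhood of the same compact set, so all derivatives of $a$ are bounded near it. This gives (R1). It also gives the equicontinuity, and hence the uniform convergence, of $J_n$.

For bounded $x$, (R1) implies ${\rm E}^v[e^{x^{\rm T}(Z-v)}]=e^{|x|^2/2+o(1)}$. Summing over $x\in\{-1,1\}^p$ proves the first part of (R2). The second part follows from (2), since $e^{\Lambda(v)-|v|^2/2}=1+\tilde O(n^{-1/2})$.

For (R3), let $h=Ln^{-1/2}$ and $|v|=O(L)$, and let $Z_0$ be an independent standard normal vector. Consider the characteristic function of $Z-v+hZ_0$ under ${\rm P}^v$. For $|\xi|\le cn^{1/2}$ with $c$ small, it is $\exp(-|\xi|^2/2+\epsilon)$, where

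$$
|\epsilon|\le Cn^{-1/2}(|v|+|\xi|)^3+h^2|\xi|^2\le1+|\xi|^2/4.
$$

For larger $|\xi|$, its modulus is at most $e^{-h^2|\xi|^2/2}$, whose integral over that region is negligible. By Fourier inversion, the density of $Z-v+hZ_0$ is uniformly within $\tilde O(n^{-1/2})$ of $\varphi$. Removing $hZ_0$ costs $O(h\|g\|)$, so (2) gives

$$
\int g(z)\varphi(z-v)M(dz)=\int g(z)\varphi(z-v)\,dz+\tilde O(n^{-1/2}\|g\|).
$$

Suppose that $g$ is supported in $|z|\le r$, and integrate over $|v|\le r+L$. On the support of $g$, the integral of $\varphi(z-v)$ differs negligibly from $1$. The support has $M$-measure $\tilde O(1)$ by (R2). This proves (R3). ∎

### A.2 Proof of Lemma 2

(i) On $|u-z|\le1$, the convex function $\Lambda(u)-z^{\rm T}u$ equals $|u-z|^2/2-|z|^2/2+o(1)$. It therefore has a minimizer $\bar u$ in the interior of this ball. We have $\Lambda'(\bar u)=z$ and $\beta[\bar u]\in\mathcal C_0$, so $t\in\mathcal T_n$ and $\bar\beta(t)=\beta[\bar u]$. By (R1), $\bar u=z+\tilde O(n^{-1/2})$. The bound on $\hat u$ follows from the definition of $D_n$.

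(ii) For $t\in\mathcal T_n$ and any minimizer $\hat\beta$,

$$
cn|\hat\beta-\bar\beta|^2\le A(\hat\beta)-A(\bar\beta)-t^{\rm T}(\hat\beta-\bar\beta)\le\Pi_n(\bar\beta)-\Pi_n(\hat\beta)\le Cn^{1/2}|\hat\beta-\bar\beta|^q.
$$

The first inequality holds within a fixed distance of $\bar\beta$ by Lemma 1, and extends to $\overline{\mathcal B}$ by convexity and boundedness. Hence $D_n=O(n^\gamma)$.

Under (C4), integration gives $p_\lambda'(x)\sim\lambda qx^{q-1}$ and $p_\lambda(x)\sim\lambda x^q$ as $x\downarrow0$. Thus, for bounded $x\ne0$,

$$
|p_\lambda'(x)|\le C|x|^{q-1},\qquad|p_\lambda''(x)|\le C|x|^{q-2}.\tag{12}
$$

The first bound implies the required Hölder continuity. ∎

### A.3 Proof of Lemma 3

Put $F(w,x)=e^{\Lambda(w)-w^{\rm T}x}$ and

$$
B(u,x)=(2\pi)^{-p}\int\chi(\xi/R)F(u+i\xi,x)\,d\xi.
$$

Since ${\rm E}^u[e^{i\xi^{\rm T}Z}]=e^{\Lambda(u+i\xi)-\Lambda(u)}$, we have

$$
{\rm E}^u[k_R(Z-x)]=e^{u^{\rm T}x-\Lambda(u)}B(u,x),\qquad r_\beta(x)=B(0,x).
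$$

In $\partial_x^\alpha B(0,0)$, replacing $\Lambda(i\xi)$ by $-|\xi|^2/2$ costs $\tilde O(n^{-1/2})$. Replacing $\chi$ by $1$ then costs $\tilde O(e^{-R^2/2})=\tilde O(n^{-\rho})$. This proves the first assertion. In particular, the derivatives of $1/r_\beta$ at $0$ of order at most $m$ are bounded.

By holomorphy, $\partial_\tau F(\tau u+i\xi,x)=-iu^{\rm T}\nabla_\xi F(\tau u+i\xi,x)$. Integration by parts yields

$$
B(u,x)-B(0,x)=\frac{i}{(2\pi)^pR}\int_0^1\!\!\int u^{\rm T}(\nabla\chi)(\xi/R)\,F(\tau u+i\xi,x)\,d\xi\,d\tau.
$$

The integrand vanishes unless $R\le|\xi|\le(1+\eta)R$. On that region, (R1) gives

$$
e^{-\Lambda(u)}|F(\tau u+i\xi,0)|=\exp\{(\tau^2-1)|u|^2/2-|\xi|^2/2+o(1)\}\le2n^{-\rho}.
$$

Each derivative in $x$ contributes a factor $\tilde O(1)$. Therefore, in the identity

$$
{\rm E}^u\left[\frac{k_R(Z-x)}{r_\beta(x)}\right]=e^{u^{\rm T}x-\Lambda(u)}+\frac{e^{u^{\rm T}x}}{r_\beta(x)}\,e^{-\Lambda(u)}\{B(u,x)-B(0,x)\},
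$$

the derivatives of the last term at $x=0$ of order at most $m$ are $\tilde O(n^{-\rho})$. Applying $H(\partial_x)$ at $x=0$ completes the proof. ∎

### A.4 Proof of Theorem 1

*Rescaling.* Pass to a subsequence along which $\beta_n\to\beta^0$ and each $\beta_{n,j}/\delta_n$ converges in $[-\infty,\infty]$. Let $\mathcal S$ be the set of indices with a finite limit. Obtain $\beta_n^\circ$ from $\beta_n$ by setting the coordinates in $\mathcal S$ to zero. Then $w_n=(\beta_n-\beta_n^\circ)/\delta_n$ converges to some $w$. Write $J_n=J_n(\beta_n)$ and $J=J(\beta^0)$, and define

$$
G_n(x)=n^{-2\gamma}\big\{\Lambda_{\beta_n}\big(n^\gamma J_n^{1/2}(x-w_n)\big)+\Pi_n(\beta_n^\circ+\delta_nx)-\Pi_n(\beta_n^\circ)\big\},
$$

$$
G(x)=(x-w)^{\rm T}J(x-w)/2+\lambda\sum_{j\in\mathcal S}|x_j|^q.
$$

By (R1), the likelihood term of $G_n$ converges locally in $C^2$ to the quadratic term of $G$. By (12), the penalty terms with $j\notin\mathcal S$ tend to zero locally in $C^2$. For $j\in\mathcal S$, the term $\delta_n^{-q}p_\lambda(\delta_nx_j)$ converges to $\lambda|x_j|^q$ locally uniformly, and locally in $C^2$ away from zero. With $\epsilon=n^{-\gamma}J_n^{1/2}z$,

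$$
\Phi_{\beta_n}(z)=-\Pi_n(\beta_n^\circ)+n^{2\gamma}\max_x\{\epsilon^{\rm T}(x-w_n)-G_n(x)\}.\tag{13}
$$

For $|z|\le3L$, we have $\epsilon=o(1)$, and all maximizers lie in a fixed bounded set by Lemma 2. They therefore approach the compact set $\mathcal M$ of global minimizers of $G$, uniformly in $z$.

*Non-degeneracy.* Let $x\in\mathcal M$ and $\mathcal S_x=\{j\in\mathcal S:x_j=0\}$, and let $\mathcal E_x$ be the subspace of vectors vanishing on $\mathcal S_x$. We claim that the Hessian of $G|_{\mathcal E_x}$ at $x$ is positive definite. For $\ell_q$-penalized least squares, this fact is due to Hu et al. (2017); we include an argument for the present case.

Suppose that $h\ne0$ is a null vector of this Hessian. Since $J$ is positive definite, $h_j\ne0$ for some $j\in\mathcal S\setminus\mathcal S_x$. The first two derivatives of $\tau\mapsto G(x+\tau h)$ vanish at its minimizer $0$, so the third vanishes too. The fourth is

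$$
\lambda q(q-1)(q-2)(q-3)\sum_{j\in\mathcal S\setminus\mathcal S_x}|x_j|^{q-4}h_j^4<0,
$$

which contradicts minimality.

*Local minimizers.* Take a small closed cube $\mathcal U_x$ centered at $x$. On this cube, the function $G_n(x')-\epsilon^{\rm T}x'$, without the penalty terms indexed by $\mathcal S_x$, has a bounded Lipschitz constant. Each omitted term is at least $\lambda|x_j'|^q/2$. If the cube is small enough, setting a non-zero coordinate in $\mathcal S_x$ to zero therefore strictly decreases the function. Hence all its minimizers over $\mathcal U_x$ lie in $\mathcal E_x$. After shrinking the cube, $G_n$ is also strongly convex on $\mathcal U_x\cap\mathcal E_x$, uniformly for large $n$.

The same reasoning applies to $G$, so the points of $\mathcal M$ are isolated. Thus $\mathcal M=\{x_1,\dots,x_{l_0}\}$ is finite, and the cubes can be taken disjoint. The minimizer $x_{n,l}$ of $G_n$ over $\mathcal U_{x_l}$ tends to $x_l$. Strong convexity gives

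$$
\max_{x\in\mathcal U_{x_l}}\{\epsilon^{\rm T}x-G_n(x)\}=\epsilon^{\rm T}x_{n,l}-G_n(x_{n,l})+O(|\epsilon|^2).
$$

Substitution in (13) proves (4), with

$$
v_{n,l}=J_n^{1/2}(x_{n,l}-w_n),\qquad c_{n,l}=-n^\gamma\Big\{G_n(x_{n,l})-\min_{l'}G_n(x_{n,l'})\Big\}.\tag{14}
$$

Along a further subsequence, each $c_{n,l}$ converges in $[-\infty,0]$.

*Position of the slopes.* Let $x\in\mathcal M$. Differentiating $G(\tau x)$ at $\tau=1$ gives $x^{\rm T}J(x-w)+\lambda q\sum_{j\in\mathcal S}|x_j|^q=0$. With $v=J^{1/2}(x-w)$, it follows that

$$
\min G=(1/2-1/q)|v|^2-q^{-1}v^{\rm T}J^{1/2}w.
$$

The distinct points $v_l$ therefore lie on one sphere, so no three are collinear. ∎

### A.5 Proof of Lemma 4

*Localization.* For any $\beta'\in\mathcal C_0$, (7) and (R1) show that $N(dt)\le C\,{\rm P}_{\beta'}(T\in dt)$ on the set $|\bar\beta(t)-\beta'|\le n^{-1/2}$. Covering by such sets gives

$$
N(\mathcal T_n)=O(n^{p/2}),\qquad N\{t:|z_\beta(t)|\le3L\}=\tilde O(1).\tag{15}
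$$

The coefficients of $H_t$ are $O(D_n)$, so the integrand in (8) is $\tilde O(D_n)$. Thus $\hat b_n$ is polynomially bounded. Clearly $\hat b_n^\circ=\tilde O(n^{1/2})$.

If $|Z|\le L$ and $|z_\beta(t)|>2L$, then $|z_{\bar\beta(t)}(T)|\ge cL$. By (3) and (15), these values of $t$ contribute negligibly to (8), even in absolute value. We may therefore insert a factor $\zeta(s)$, where $s=z_\beta(t)$. Here $\zeta$ is $[0,1]$-valued and $1$-Lipschitz, equals $1$ on $|s|\le2L$, and vanishes on $|s|\ge3L$.

*Expansion.* For $|s|\le3L$ and $|Z|\le L$, Lemmas 1 and 2 give

$$
z_{\bar\beta(t)}(T)=Z-s+\tilde O(n^{-1/2}),\qquad u_t=-s+\tilde O(n^{-1/2}),\qquad d_t=\hat u(s)-s+\tilde O(D_nn^{-1/2}).
$$

Hence $N(dt)=\varphi(0)\{1+\tilde O(n^{-1/2})\}M(ds)$ by (7). The coefficients of $H_t(u)-u^{\rm T}(u-d_t)$ are $O(D_nn^{-1/2})$. Replacing $r_\beta$ by $\varphi$ through Lemma 3, we obtain

$$
\hat b_n=\int\zeta(s)\Big[\{\hat u(s)-s\}^{\rm T}\nabla k_R(Z-s)+\Delta k_R(Z-s)+p\,k_R(Z-s)\Big]M(ds)+\tilde O(D_nn^{-\rho_0}).\tag{16}
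$$

*Passage to Lebesgue measure.* Property (R3) applies directly to all terms except those containing $\hat u$. For these, put $h=n^{-1/4}$ and

$$
u_j^\pm(s)=\pm\{\Phi_\beta(s\pm he_j)-\Phi_\beta(s)\}/h.
$$

Convexity gives $u_j^-\le\hat u_j\le u_j^+$. On $|s|\le4L$, the functions $u_j^\pm$ are $\tilde O(D_n)$ and have Lipschitz constants $\tilde O(D_n/h)$. Since $u_j^-(s)=u_j^+(s-he_j)$,

$$
\int\zeta\,(u_j^+-u_j^-)\,ds=\int\{\zeta(s)-\zeta(s+he_j)\}u_j^+(s)\,ds=\tilde O(D_nh).
$$

By (R3), the integral of $\zeta(u_j^+-u_j^-)$ against $M$ is $\tilde O(D_nh+D_nn^{-1/2}/h)$. We may thus replace $\hat u_j$ by $u_j^+$, then $M(ds)$ by $ds$, and then $u_j^+$ by $\hat u_j$. The total cost is $\tilde O(D_nn^{-1/4})$.

By (3), the factor $\zeta$ can now be removed. The term containing $\hat u$ integrates to $(k_R*\mu_\beta)(Z)$, and the other three terms integrate to $-p$, $0$ and $p$. This proves the assertion for $\hat b_n$.

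The argument is deterministic, and it holds for base points in a slightly larger compact subset of $\mathcal C_0^{\rm int}$. On $|Z|\le L$, we can apply it with base point $\bar\beta(T)$, at which the score is zero. Since $(k_R*\mu_{\bar\beta(T)})(0)=\hat b_n^\circ$, we get $\hat b_n-\hat b_n^\circ=\tilde O(D_nn^{-\rho_0})$. ∎

### A.6 Proof of Theorem 2

(i) Put $\mathcal T^*=\{t:|z_\beta(t)|\le2L\}$. By (R2) and the localization in Section A.5, restricting (8) to $\mathcal T^*$ changes its mean negligibly. For $t\in\mathcal T^*$, we have $\beta=\bar\beta(t)[u_t]$ with $u_t=O(L)$. Apply Lemma 3 with base point $\bar\beta(t)$. Together with (7) and (15), it gives

$$
{\rm E}_\beta[\hat b_n]=\int_{\mathcal T^*}H_t(u_t)\,{\rm P}_\beta(T\in dt)+\tilde O(D_nn^{-\rho}).
$$

By (R1), $\Lambda_{\bar\beta}'(u_t)-\Lambda_{\bar\beta,m}'(u_t)=\tilde O(n^{-(m-1)/2})=\tilde O(n^{-\rho})$. By (7), $H_t(u_t)$ thus differs from the integrand of $b_n(\beta)$ in (6) by $\tilde O(D_nn^{-\rho})$. The part of that expectation outside $\mathcal T^*$ is negligible by (R2). This proves the bound for $\hat b_n$, and Lemma 4 gives the bound for $\hat b_n^\circ$.

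(ii) Put $f=k_R*\mu_\beta$, so that

$$
f(z)=p+\int\nabla k_R(z-s)^{\rm T}\{\hat u(s)-s\}\,ds.
$$

On $|z|\le L$, Lemma 2 and (3) give $|f|\le CRD_n$ and $|\nabla f|=\tilde O(D_n)$. Test ${\rm div}\,\hat u$ against translates of a fixed smooth bump function. This shows that unit balls have $\mu_\beta$-measure $O(n^{1/2})$ everywhere, and $O(D_n)$ when their centers lie in $|s|\le2L$. Since $(|k_R|*\varphi)(s)\le Ce^{-c|s|^{1/2}}$ and $\mu_\beta\ge0$,

$$
\int_{|z|\le L}f^2\varphi\,dz\le CRD_n\int(|k_R|*\varphi)\,d\mu_\beta\le CRD_n^2.
$$

Apply (R3) to $f^2\varphi$ multiplied by a Lipschitz cutoff between the radii $L/2$ and $L$. The assertion follows from Lemma 4 and (R2).

(iii) Such a $p_\lambda$ is locally Lipschitz, so $D_n=O(1)$ by Lemma 2. On a ball of fixed small radius about $\beta$, the function $A+\Pi_n$ is strongly convex with modulus $cn$. For $|z|\le2L$, the minimizer lies in this ball, so $\hat u$ has a bounded Lipschitz constant there. Hence $\mu_\beta$ has a bounded density on $|z|<2L$, and $f$ is bounded on $|z|\le L$. Lemma 4 and (R2) complete the proof. ∎

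### A.7 Proof of Lemma 5

Define $F_{n,ll'}$ from $\Psi_n$ in the same way as $F_{ll'}$ from $\Psi$. For large $n$, no three slopes are collinear, so three of the affine functions agree only on an $\mathcal H$-null set. The gradient of $\Psi_n$ is piecewise constant, and its jump across $F_{n,ll'}$ is normal to that face. Therefore

$$
\tilde\mu_n=\sum_{l<l'}|v_{n,l}-v_{n,l'}|\,\mathcal H|_{F_{n,ll'}}.
$$

The left-hand side of the second assertion equals $\int g_1f_n\,d\tilde\mu_n$, where

$$
f_n(z)=\int k^{(1)}(x)\,g_3(z+x/R)\,R^{-1}\{k_R^{(2)}*(g_2\tilde\mu_n)\}(z+x/R)\,dx.
$$

The integral of $R^{-1}|k_R^{(2)}|$ over any hyperplane is bounded by a constant. Hence $|f_n(z)|\le C(1+|z|)^{-p-1}$. A face with $c_l=-\infty$ or $c_{l'}=-\infty$ eventually leaves every compact set, so its contribution tends to zero.

Take any other pair $(l,l')$. The hyperplanes on which its two affine functions agree converge. Parametrize them by isometries $z\mapsto z_n$ from the limiting hyperplane that tend to the identity. For almost every $z$, no third limiting affine function ties with these two. If such a $z$ is outside $F_{ll'}$, then eventually $z_n\notin F_{n,ll'}$. If it is in $F_{ll'}$, only $l$ and $l'$ are active in a fixed neighborhood of $z$ for large $n$. In that case,

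$$
R^{-1}\{k_R^{(2)}*(g_2\tilde\mu_n)\}(z_n+x/R)\to|v_l-v_{l'}|\,g_2(z)\,\bar k^{(2)}(x^{\rm T}e),
$$

where $e$ is the unit normal and $\bar k^{(i)}$ is the one-dimensional marginal of $k^{(i)}$. Parseval's identity gives $\int\bar k^{(1)}\bar k^{(2)}=\langle\chi_1,\chi_2\rangle$. Thus

$$
f_n(z_n)\to\langle\chi_1,\chi_2\rangle\,|v_l-v_{l'}|\,g_2(z)g_3(z),
$$

and dominated convergence proves the second assertion. The first follows in the same way, with $k_R*\varphi$ in place of $g_1f_n$. ∎

### A.8 Proof of Theorem 3

We have $\|k_R*\tilde\mu_n\|=\tilde O(1)$. Using the cutoff of Section A.6, we obtain from (10), (R2) and (R3) that

$$
{\rm E}_{\beta_n}[(n^{-\gamma}\hat b_n)^j]=\int(k_R*\tilde\mu_n)^j\varphi\,dz+o(1)\qquad(j=1,2).
$$

By Lemma 5, these moments are $W_1+o(1)$ and $R\{\langle\chi,\chi\rangle W_2+o(1)\}$. This gives the limit of the variance. Theorem 2(i) gives the limit of $n^{-\gamma}b_n(\beta_n)$.

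Now let $\beta_n=\beta^*$. In Section A.4, $\mathcal S$ is then the complement of $\mathcal J^{(2)}$, $w=0$ and $\mathcal M=\{0\}$. For $|z|\le3L$, the minimizer is therefore unique, vanishes on $\mathcal S$, and tends uniformly to $\beta^*$. Use superscripts for the blocks indexed by $\mathcal J^{(2)}$. The remaining coordinates solve

$$
t^{(2)}=A'(\hat\beta)^{(2)}+n^{1/2}\big(p_\lambda'(\hat\beta_j)\big)_{j\in\mathcal J^{(2)}}.
$$

By the implicit function theorem, $\hat u$ is $C^1$ on $|z|<3L$, and uniformly there

$$
{\rm div}\,\hat u={\rm tr}\big[I^{(22)}(\beta^*)\{I^{(22)}(\hat\beta)+O(n^{1/2})\}^{-1}\big]\to|\mathcal J^{(2)}|.
$$

Hence $k_R*\mu_{\beta^*}\to|\mathcal J^{(2)}|$ uniformly on $|z|\le L$. When $\rho>\gamma$, we have $\rho_0>\gamma$, so the error in Lemma 4 tends to zero. Mean-square convergence follows from (R2), and the limit of $b_n(\beta^*)$ follows from Theorem 2(i). The argument for $\hat b_n^\circ$ is identical. ∎

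### A.9 Proof of Theorem 4

By the Rao–Blackwell theorem, we may assume that $\tilde b_n$ is a function of $T$. Take $\beta_n$ as the base point, and regard statistics as functions of $z$. Let $\hat b_n$ be the correction (8) with the same $\rho$.

For $|v|=O(L)$, the point $\beta_n[v]$ belongs to $\mathcal C$. From (11), Theorem 2 and $b_n=O(n^\gamma)$, we get

$$
{\rm E}^v[\tilde b_n-\hat b_n]=\tilde O(n^{\gamma-\rho}),\qquad{\rm E}^v[\tilde b_n^2+\hat b_n^2]=\tilde O(n^{2\gamma}).\tag{17}
$$

Covering by unit balls and using (R2), we also get

$$
\int_{|z|\le L}(|\tilde b_n|+|\hat b_n|)\,dM=\tilde O(n^\gamma).\tag{18}
$$

*A test function.* We may assume that $W_2>0$. Fix $\tau\in(0,1)$. Let $\tilde\chi$ be a cutoff of the same type as $\chi$, equal to $1$ for $|\xi|\le\tau^2$ and to $0$ for $|\xi|\ge\tau$. Let $\tilde k$ be its inverse Fourier transform. Then

$$
c_\tau:=\langle\chi,\tilde\chi\rangle\ge\tau^2/\pi,\qquad\langle\tilde\chi,\tilde\chi\rangle\le c_\tau.
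$$

Let $\psi$ be continuous, $[0,1]$-valued and supported in a fixed ball $|z|\le r$. Define $W^\psi$ as $W_2$ in (5), with $\psi\varphi$ in place of $\varphi$, and choose $\psi$ so that $W^\psi>0$. Put

$$
\Gamma=\tilde k_R*(\psi\varphi\tilde\mu_n).
$$

The measure $\psi\varphi\tilde\mu_n$ has bounded mass. We have $\Gamma=Q*\varphi$, where

$$
Q=Q_0*(\psi\varphi\tilde\mu_n),\qquad Q_0(v)=(2\pi)^{-p}\int\tilde\chi(\xi/R)\,e^{|\xi|^2/2+i\xi^{\rm T}v}d\xi.
$$

Clearly $\sup|Q|=\tilde O(n^{\tau^2\rho})$. By Cauchy's estimate and Leibniz's rule, the $l$-th derivative of $\tilde\chi(\xi/R)e^{|\xi|^2/2}$ in any one coordinate is at most $C^{l+1}(l!)^2e^{(R+1)^2/2}$ in absolute value. As in (3), this implies $|Q_0(v)|\le n^Ce^{-c|v|^{1/2}}$. Hence $\int_{|v|>L/2}|Q|\,dv$ is negligible.

*Use of the bias constraint.* By Fubini's theorem,

$$
\int_{|z|\le L}(\tilde b_n-\hat b_n)\Gamma\,dM=\int Q(v)\left\{\int_{|z|\le L}(\tilde b_n-\hat b_n)\varphi(z-v)\,M(dz)\right\}dv.
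$$

The region $|v|>L/2$ contributes negligibly by (18). For $|v|\le L/2$, identity (2) shows that the inner integral is

$$
\{1+o(1)\}\,{\rm E}^v\big[(\tilde b_n-\hat b_n)1_{\{|Z|\le L\}}\big].
$$

By (R2), (17) and the Cauchy–Schwarz inequality, removing the indicator has a negligible effect. The inner integral is thus $\tilde O(n^{\gamma-\rho})$, and

$$
\int_{|z|\le L}(\tilde b_n-\hat b_n)\Gamma\,dM=\tilde O(n^{\gamma-(1-\tau^2)\rho})=o(n^\gamma).\tag{19}
$$

*Conclusion.* Let $\zeta$ be a fixed, compactly supported, $[0,1]$-valued Lipschitz function that equals $1$ on $|z|\le r+1$. Outside this ball, $|\Gamma|\le CR^pe^{-cR^{1/2}}$, which is smaller than every negative power of $\log n$. By (18), inserting $\zeta$ into (19) changes the integral by $o(n^\gamma)$. Then (10), (R3) and Lemma 5 give

$$
\int\tilde b_n\Gamma\zeta\,dM=\int\hat b_n\Gamma\zeta\,dM+o(n^\gamma)=n^\gamma R\{c_\tau W^\psi+o(1)\}.
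$$

Since $\psi^2\le\psi$, (R3) and Lemma 5 also give

$$
\int\Gamma^2\zeta^2\varphi^{-1}\,dM\le R\{c_\tau W^\psi+o(1)\}.
$$

By the Cauchy–Schwarz inequality,

$$
{\rm E}_{\beta_n}[\tilde b_n^2]=\int\tilde b_n^2\varphi\,dM\ge n^{2\gamma}R\{c_\tau W^\psi+o(1)\}.
$$

The squared mean of $\tilde b_n$ is $O(n^{2\gamma})$, so the same bound holds for its variance. Finally, let $\psi\uparrow1$ and $\tau\uparrow1$. ∎

### A.10 Proof of Corollary 1

*One small coefficient.* Consider Section A.4 with $\mathcal S=\{j\}$ and $w=se_j$, and put $\sigma^2=(J^{-1})_{jj}$. For given $x_j$, the minimum of $G$ over the other coordinates is attained at $x-w=J^{-1}e_j(x_j-s)/\sigma^2$. Its value is

$$
(x_j-s)^2/(2\sigma^2)+\lambda|x_j|^q.
$$

By symmetry, take $s\ge0$. Zero minimizes this function exactly when

$$
s\le s_*:=\min_{x>0}\{x/2+\lambda\sigma^2x^{q-1}\}.
$$

The minimum defining $s_*$ is attained only at $x_*=\{2\lambda(1-q)\sigma^2\}^{1/(2-q)}$. There is at most one positive local minimizer, because the derivative of the function is strictly convex on $(0,\infty)$. Thus $G$ has a unique global minimizer unless $|s|=s_*$. In that case it has exactly two, and

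$$
|v_1-v_2|=x_*/\sigma=\omega(\beta^0).
$$

The integral of $\varphi$ over a hyperplane is at most $(2\pi)^{-1/2}$, with equality when the hyperplane contains the origin. Hence

$$
W_i\le(2\pi)^{-1/2}\omega(\beta^0)^i\qquad(i=1,2),\tag{20}
$$

with equality if $|s|=s_*$ and $c_1=c_2=0$. If $\mathcal S$ is empty, then $W_1=W_2=0$.

*A least favorable sequence.* Let $\beta^0\in\mathcal C^{\rm int}$ have $j$ as its only zero coordinate. Such points exist by assumption. Consider the parameters $\beta^0+\delta_nse_j$, and fix the two cubes of Section A.4 that belong to $s=s_*$. The difference between the minima of $G_n$ over these cubes is continuous in $s$. It converges, uniformly near $s_*$, to the corresponding difference for $G$, which strictly changes sign at $s_*$. It therefore has a zero $s_n\to s_*$.

By (14), the sequence $\beta_n=\beta^0+\delta_ns_ne_j$ is regular with $c_{n,1}=c_{n,2}=0$. It gives equality in (20).

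*Orders.* The size of the active set is at most $p$, so $\mathcal R_n=\sup_{\mathcal C}|b_n|+O(1)=O(n^\gamma)$. Theorem 2 with $\rho>\kappa+\gamma$ gives $\mathcal V_n(\kappa)=O(n^{2\gamma}(\log n)^{1/2})$. Statistics that attain $\mathcal V_n(\kappa)$ to within $1$ consequently satisfy (11) with $\rho=\kappa+\gamma$. Applying Theorems 3 and 4 along the least favorable sequence, we obtain

$$
\liminf\frac{\mathcal R_n}{n^\gamma}\ge\frac{\omega(\beta^0)}{(2\pi)^{1/2}},\qquad
\liminf\frac{\mathcal V_n(\kappa)}{n^{2\gamma}\{(\kappa+\gamma)\log n\}^{1/2}}\ge\frac{\omega(\beta^0)^2}{\pi^{3/2}}.\tag{21}
$$

*Constants.* Under the additional assumptions, $\mathcal C^{\rm int}\cap\{\beta_j=0\}$ is dense in $\mathcal C\cap\{\beta_j=0\}$. By continuity, $\omega(\beta^0)$ can be replaced by $\omega$ in (21).

Conversely, take parameters that nearly maximize $|b_n|$ or ${\rm V}[\hat b_n]$. Every subsequence has a further regular subsequence as in Section A.4, with $\mathcal S\subset\{j\}$. Theorem 3 and (20) give

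$$
\limsup\frac{\mathcal R_n}{n^\gamma}\le\frac{\omega}{(2\pi)^{1/2}},\qquad
\limsup\frac{\sup_{\mathcal C}{\rm V}_\beta[\hat b_n]}{n^{2\gamma}(\rho\log n)^{1/2}}\le\frac{(1+\eta)\,\omega^2}{\pi^{3/2}}.
$$

For every $\rho>\kappa+\gamma$, the statistic $\hat b_n$ eventually satisfies the constraint defining $\mathcal V_n(\kappa)$. Letting $\rho\downarrow\kappa+\gamma$ and $\eta\downarrow0$ completes the proof. ∎
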